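# How Many Periods Does a Correlated Random Coefficient Panel with Time-Varying Endogeneity Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laage (2022) identifies the average partial effect (APE) in an endogenous random coefficient panel by assuming that the conditional mean of the residual-maker matrix, given the control variables, is invertible. We determine exactly which additive first stages with independent, continuously distributed errors have this property. The first stage defines an explicit number $T^*$, and the APE is identified if and only if $T\ge T^*$. Under the usual instrumental variable rank condition with $d$ regressors, $T^*$ lies between $d+2$ and $2d+1$, and it equals $d+2$ if the first stage has connected support. The matrix may still be singular on a null set, a case that the existing asymptotic theory excludes. Our main result is that two more periods always make this harmless: if $T\ge T^*+2$, a closed-form estimator of the untrimmed APE is $\sqrt n$-consistent and asymptotically normal. For every $d$ there are designs in which one more period is not enough.

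## 1 Introduction

Consider the correlated random coefficient (CRC) model
$$y_{it}=x_{it}'\mu_i+\alpha_i+\epsilon_{it},\qquad i\le n,\ t\le T, \tag{1}$$
where $x_{it}\in\mathbb R^d$ and $T\ge d+2$ is fixed. The coefficients $(\mu_i,\alpha_i)$ may depend in any way on the regressors and the instruments. Laage (2022) lets $x_{it}$ be correlated with $\epsilon_{it}$ through control variables $V_i$. Her argument rests on the matrix $\mathcal M(v)=\mathbb E(M_i\mid V_i=v)$, where $M_i$ is the residual-maker matrix of the differenced regressors of unit $i$. Under the *invertibility assumption* (IA) that $\mathcal M(V_i)$ is almost surely nonsingular, the APE $\mathbb E(\mu_i)$ is identified.

A researcher knows a good deal about her first stage and little about $\mathcal M$. Can she tell from the first stage whether her panel is long enough to identify the APE, and to estimate it at the parametric rate? Laage gives a necessary number of support points for the instrument and several sufficient conditions for IA, but no characterization. Her $\sqrt n$ theory concerns a trimmed APE and requires $\mathcal M(v)$ to be invertible at *every* point of a compact support. In her own autoregressive example, $\mathcal M$ is singular along a line for every $T$.

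This paper answers the question for additive first stages, with instruments that may be discrete, continuous or mixed. The first contribution is a formula for the rank of $\mathcal M(V_i)$. It yields a threshold $T^*$ such that $T\ge T^*$ is necessary and sufficient both for IA and for identification of the APE. When the first stage has connected support, IA is equivalent to the rank condition of two-stage least squares (2SLS). Slope heterogeneity then demands no additional relevance from the instrument.

The second and main contribution is a bound on how often $\mathcal M(V_i)$ is *nearly* singular. The bound requires no condition on the instrument beyond boundedness and the value of $T^*$. It implies that one estimator converges at rate $n^{-1/3}$, up to logarithms, whenever the APE is identified, and at rate $n^{-1/2}$ whenever $T\ge T^*+2$. Lower bounds show that, in general, neither the exponent $1/3$ nor the two extra periods can be improved.

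There are three limitations. The first-stage errors are additive and independent of the instruments. The results on estimation assume bounded regressors. Finally, the threshold $T^*+2$ is sharp as a uniform statement, but particular designs may need fewer periods.

***Related literature.*** With exogenous regressors, CRC panels are studied by Chamberlain (1992), Arellano and Bonhomme (2012) and Botosaru and Powell (2026). Graham and Powell (2012), Sasaki and Ura (2021) and Chen, Jin and Ren (2026) treat the irregularity caused by units whose regressors barely move. The irregularity studied here also arises among units whose regressor matrices are well conditioned. In cross sections, Masten and Torgovitsky (2016) and Newey and Stouli (2021) relate identification by control variables to the number of values of the instrument.

For finite supports, our rank formula can be deduced from a theorem of Lovász (1977) on generic sections of subspace arrangements, in the form given by Raz and Wigderson (2019). We give a short direct proof, and pass to general supports with the uncrossing argument of Edmonds (1970). Our main bound is a quantitative counterpart of Lovász's theorem, for which we know of no precedent. Its proof borrows from Katz and Rogers (2018) the idea of parametrizing a family of lines by the Yomdin–Gromov lemma and using that the Jacobian is a polynomial along each line.

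Section 2 presents the model and Section 3 characterizes IA. Section 4 contains the identification results and the main bound. Section 5 treats estimation, and Section 6 gives a design in which the results are sharp. Proofs are in the Appendix.

## 2 Model & Intuition

Write $m=T-1$ and $q=m-d\ge1$. Dots denote first differences. The last $p\ge1$ regressors are endogenous, and $Z_i$ collects the instruments and the exogenous regressors of all periods. With the $p\times d$ selection matrix $J=(0\ \ I_p)$, the differenced model is
$$\dot y_i=\dot X_i\mu_i+\dot\epsilon_i,\qquad \dot X_i=A_i+V_iJ. \tag{2}$$
Here $A_i=A(Z_i)=\mathbb E(\dot X_i\mid Z_i)$ is the $m\times d$ matrix of first-stage fitted values, whose first $d-p$ columns are the exogenous regressors. The $m\times p$ matrix $V_i$ holds the differenced first-stage errors. Let $\mathcal S$ be the support of $A_i$.

**Assumption 2.1.**

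1. The data are i.i.d., and $A_i,V_i,\mu_i,\dot\epsilon_i$ are integrable. Moreover $\mathbb E(\dot\epsilon_i\mid Z_i,V_i)=g(V_i)$ with $\mathbb E\,g(V_i)=0$.
2. $V_i$ is independent of $Z_i$ and has a Lebesgue density.
3. If $p<d$, the smallest singular value of the exogenous block of $A_i$ is bounded away from zero, and no fixed nonzero vector lies almost surely in its column span.

The last clause says that common deterministic trends have been removed. For the mean of the endogenous coefficients, the bound on the singular value can be met by orthonormalizing the exogenous columns.

Let $X(a,v)=a+vJ$, let $Q(a,v)$ be its Moore–Penrose inverse, and let $M(a,v)=I-X(a,v)Q(a,v)$. Write $Q_i$ and $M_i$ for their values at $(A_i,V_i)$. Then $\mathcal M(v)=\mathbb E\,M(A_i,v)$.

IA fails when there is a nonzero $e(v)$ such that
$$X(a,v)\,\beta(a,v)=e(v)\quad\text{for almost all }a.$$
In a constant coefficient model, $\beta$ could not depend on $a$. Here it can, which seems to make identification much harder. But differentiate the equation with respect to one column of $v$. Let $D$ be the resulting $m\times m$ Jacobian of $e$, and let $b(a,v)$ be the corresponding coordinate of $\beta$. Then
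$$M(a,v)\,D=b(a,v)\,M(a,v). \tag{3}$$
So $b(a,v)$ is an eigenvalue of a matrix that does not involve $a$, and it takes finitely many values. Any failure of IA therefore splits the instrument values into finitely many groups, on each of which the endogenous part of $\beta$ is constant.

## 3 Empirical Content of the Invertibility Assumption

### 3.1 The Rank of $\mathcal M$

For a nonempty set $S\subset\mathcal S$, define
$$G(a)=\{(a\beta,J\beta):\beta\in\mathbb R^d\},\qquad G(S)=\bigcap_{a\in S}G(a),\qquad r(S)=d-\dim G(S).$$
We call $r(S)$ the *first-stage rank within $S$*. It is zero for a singleton. If all regressors are endogenous, it is the dimension of the span of the rows of the matrices $a-\tilde a$, for $a,\tilde a\in S$.

The condition $r(\mathcal S)=d$ is the *2SLS rank condition*. It says that no nontrivial combination of time dummies and fitted endogenous regressors lies almost surely in the span of the exogenous regressors. When $p=d$, it says that $\mathbb E[(A_i-\mathbb EA_i)'(A_i-\mathbb EA_i)]$ is nonsingular.

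**Result 3.1.** *Under Assumption 2.1, for Lebesgue-almost every $v$,*
$$\operatorname{rank}\mathcal M(v)=\min\ \sum_{j=1}^{c}\big[\,T-1-d+r(S_j)\,\big], \tag{4}$$
*where the minimum is over all finite partitions $\{S_1,\dots,S_c\}$ of $\mathcal S$.*

IA requires every partition to give at least $T-1$. The partition with one block gives the 2SLS rank condition. The partition into singletons gives the bound $|\mathcal S|\ge (T-1)/(T-1-d)$ of Laage (2022, Result 3.3).

The other partitions matter too. Take $p=d=3$ and $T=5$. Let $\mathcal S$ consist of $0$ and a segment $\{a+t\tilde a:0\le t\le1\}$, where $a$ has rank three and $\tilde a$ has rank one. The rank condition holds and the support is infinite. Yet separating $0$ from the segment gives $1+2<4$, so IA fails.

### 3.2 The Number of Periods

Let $q^*$ be the smallest positive integer such that
$$\sum_{j=1}^c r(S_j)+(c-1)\,q^*\ge d\quad\text{for every finite partition of }\mathcal S,$$
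and set
$$T^*=d+1+q^*.$$
If the 2SLS rank condition fails, no such integer exists and we set $T^*=\infty$. Otherwise $d+2\le T^*\le 2d+1$. By (4), IA holds if and only if $T\ge T^*$. Note that $T^*$ is computed from the first stage over all $T$ observed periods.

**Corollary 3.1.** *Let Assumption 2.1 and the 2SLS rank condition hold.*

*(a) If $\mathcal S$ is connected, then $T^*=d+2$. The same holds if, for every split of $\mathcal S$ into two nonempty sets, their respective closures contain matrices $a$ and $\tilde a$ with $\operatorname{rank}(a-\tilde a)\le1$.*

*(b) If $\mathcal S$ is finite and $r(\{a,\tilde a\})=d$ for all $a\ne\tilde a$, then Laage's bound on the number of support points is also sufficient for IA.*

Part (a) replaces the open ball in Laage (2022, Result 3.6) with any connected set, such as a curve. One continuous, time-invariant scalar instrument can thus handle any number of endogenous regressors, provided its effects vary enough over time to satisfy the rank condition.

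Part (a) also covers discrete instruments when $x_{it}=b_t(z_{it})+v_{it}$ and all histories of $z_{it}$ occur. Changing the instrument in one period changes $A_i$ by a matrix of rank at most one.

### 3.3 Example: Predetermined Regressors

Let $x_{i,t+1}=\Phi x_{it}+\eta_{i,t+1}$, under the independence conditions of Laage (2022, Section 3.4). Suppose the innovations have a joint density, and $x_{i1}$ has a connected support that is not contained in a hyperplane.

Take $Z_i=x_{i1}$. Row $t$ of $A_i$ is $(\Phi^{t-1}(\Phi-I)x_{i1})'$ up to a constant, so $r(\mathcal S)=\operatorname{rank}(\Phi-I)$. Hence, for every $T\ge d+2$, IA holds if and only if $1$ is not an eigenvalue of $\Phi$. This extends her Result 3.7 from scalar to vector autoregressions.

## 4 Identification Results

### 4.1 A Necessary and Sufficient Condition

Laage shows that IA is necessary to identify the function $g$. In (2) it is necessary even for the APE, although the restriction $\mathbb E\,g(V_i)=0$ supplies additional moments.

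**Result 4.1.** *Under Assumption 2.1, $\mathbb E(\mu_i)$ is identified if and only if $T\ge T^*$.*

### 4.2 Main Result

**Assumption 4.1.** $A_i$ and $V_i$ are bounded, as are the density of $V_i$ and $\mathbb E(|\mu_i|^2+|\dot\epsilon_i|^2\mid Z_i,V_i)$.

The precision with which unit $i$ can be used is governed by
$$\lambda_i=\lambda_{\min}\big(\dot X_i'\,\mathcal M(V_i)\,\dot X_i\big).$$
This number reflects both a lack of regressor variation and near-singularity of $\mathcal M$.

**Result 4.2.** *Under Assumptions 2.1 and 4.1, there are $C<\infty$ and $\eta>0$ such that, for $0<\varepsilon<1/2$,*
$$\mathbb P(\lambda_i\le\varepsilon^2)\le
\begin{cases}
C\,\varepsilon\log^C(1/\varepsilon)&\text{if }T\ge T^*,\\
C\,\varepsilon^{2+\eta}&\text{if }T\ge T^*+2.
\end{cases}$$

Counting the dimension of the singular set would not prove this, because the order of vanishing of $\lambda_i$ matters as well. The proof instead makes the eigenvalue argument (3) quantitative, allowing the values $b(a,v)$ to cluster at several scales.

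**Corollary 4.1.** *Under the same assumptions, if $T\ge T^*+2$, then the weight*
$$\tilde Q_i=Q_i-\mathbb E(Q_i\mid V_i)\,\mathcal M(V_i)^{-1}M_i$$
*satisfies $\mathbb E\|\tilde Q_i\|^2<\infty$ and $\mathbb E(\mu_i)=\mathbb E(\tilde Q_i\dot y_i)$.*

This is the untrimmed version of the weight in Laage's influence function. With connected support and the 2SLS rank condition, $d+2$ periods therefore give identification and $d+4$ periods give finite variance.

## 5 Estimation

### 5.1 Definition of the Estimator

By independence, $\mathcal M(v)$ can be estimated by pairing $v$ with every instrument in the sample, so no smoothing is needed. This resembles the recentering of Borusyak and Hull (2023).

For a distribution $F$ of fitted matrices, let
$$\mathcal M_F(v)=\int M(a,v)\,dF(a),\qquad \lambda_F(a,v)=\lambda_{\min}\big(X(a,v)'\mathcal M_F(v)X(a,v)\big).$$
For a scalar function $\delta(a,v)$ that vanishes where $\lambda_F=0$, let
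$$H_F[\delta](a,v)=\delta(a,v) Q(a,v)-\Big(\int\delta(\cdot,v) Q(\cdot,v)\,dF\Big)\mathcal M_F(v)^{+}M(a,v).$$

Let $\hat A(\cdot)$ be a uniformly bounded estimator of the first stage. It is computed on an independent sample and leaves the exogenous columns unchanged. Put $\hat A_i=\hat A(Z_i)$, define $\hat V_i$ by $\dot X_i=\hat A_i+\hat V_iJ$, and let $\hat F$ be the empirical distribution of the $\hat A_i$. The estimator is
$$\hat\mu=\frac1n\sum_{i=1}^nH_{\hat F}[\hat\delta](\hat A_i,\hat V_i)\,\dot y_i,\qquad \hat\delta=\mathbf 1\{\lambda_{\hat F}>n^{-2/3}\}.$$

### 5.2 Convergence Rates and Asymptotic Normality

Let $\psi$ be the product of $g$ and the density of $V_i$, extended by zero to $\mathbb R^{m\times p}$.

**Assumption 5.1.** Either $\hat A=A$ and $\Delta_n=0$, or $\psi$ is Lipschitz and $n^{-1}\sum_i\|\hat A_i-A_i\|^2=O_{\mathbb P}(\Delta_n^2)$ with $\Delta_n\to0$.

**Result 5.1.** *Let Assumptions 2.1, 4.1 and 5.1 hold.*

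*(a) If $T\ge T^*$ and $\Delta_n=O(n^{-1/2})$, then $\hat\mu-\mathbb E(\mu_i)=O_{\mathbb P}(n^{-1/3}\log^Cn)$.*

*(b) If $T\ge T^*+2$, then $\hat\mu-\mathbb E(\mu_i)=O_{\mathbb P}(n^{-1/2}+\Delta_n)$.*

*(c) In (b), suppose also that $\psi$ is continuously differentiable and that $\hat A(z)-A(z)=\sum_l(\hat\theta_l-\theta_l)B_l(z)J$, with finitely many bounded $B_l$ and $\sqrt n(\hat\theta-\theta)\to_d\mathcal N(0,\Sigma)$. Then*
$$\sqrt n\,\big(\hat\mu-\mathbb E(\mu_i)\big)\to_d\mathcal N\Big(0,\ \operatorname{Var}\big[\mu_i+\tilde Q_i\dot\epsilon_i-\mathbb E(\tilde Q_i\dot\epsilon_i\mid Z_i)\big]+\Xi\Sigma\Xi'\Big).$$
*Writing $\tilde Q_i=\tilde Q(A_i,V_i)$, column $l$ of $\Xi$ is $\mathbb E\int\tilde Q(A_i,v)\,\partial\psi(v)[B_l(Z_i)]\,dv$.*

When the first stage is known, (a) and (b) need no smoothness of $g$.

## 6 Illustration

Let all regressors be endogenous and let
$$A_i=fZ_i'. \tag{5}$$
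Here $f\in\mathbb R^m$ is a nonzero common time profile, and $Z_i\in\mathbb R^d$ is a bounded vector of exposures with nonsingular variance. For $d=1$ this is the first stage of Laage's autoregressive example. All differences of fitted matrices have rank at most one, so $T^*=d+2$ by Corollary 3.1.

Fix a law of $(Z_i,V_i)$ compatible with Assumptions 2.1 and 4.1. Suppose the density of $V_i$ is bounded away from zero near a full-rank matrix $v_0$ such that
$$v_0\gamma_0=f\quad\text{for some }\gamma_0\text{ with }|1+Z_i'\gamma_0|\text{ bounded away from zero.}$$
This holds, for instance, if the density is bounded away from zero on a large enough ball. Since $\mathcal M(v_0)f=0$, invertibility at every point fails for all $T$. Result 5.1 nevertheless gives $\sqrt n$-consistency for $T\ge d+4$.

For an integer $\varrho\ge0$, let $\mathcal P_\varrho$ be the class of models (2) with this law of $(Z_i,V_i)$ in which:

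- $|\mu_i|\le1$;
- $\dot\epsilon_i-g(V_i)$ is standard normal and independent of $(Z_i,V_i,\mu_i)$;
- $\mathbb E\,g(V_i)=0$, and the derivatives of $g$ of orders $0,\dots,\varrho$ are bounded by one.

**Result 6.1.** *There is $c_0>0$ such that, for large $n$ and every estimator $\tilde\mu$,*
$$\sup_{\mathcal P_\varrho}\mathbb P\big(|\tilde\mu-\mathbb E(\mu_i)|\ge c_0s_n\big)\ge\frac14,\qquad
s_n=\begin{cases}n^{-(\varrho+1)/(2\varrho+3)}&\text{if }T=T^*,\\ \sqrt{\log n/n}&\text{if }T=T^*+1.\end{cases}$$

In this design, therefore, $\sqrt n$-consistent estimation is possible exactly when $T\ge T^*+2$, however smooth $g$ is. With a known first stage and $\varrho=0$, the rate in Result 5.1(a) is optimal at $T=T^*$ up to logarithms.

**Note 6.1.** The alternatives used in the proof change $\mu_i$ only for units with $\det(\dot X_i'\dot X_i)$ bounded away from zero. Trimming this determinant at a small fixed level does not remove the problem. The lower bound does not impose the additional timing restrictions that a Markov model places on $g$.

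## 7 Conclusion

With an additive first stage, the invertibility assumption reduces to first-stage ranks within groups of instrument values. For connected supports it is the 2SLS rank condition. Two periods beyond those needed for identification suffice for regular estimation of the untrimmed APE. Nonseparable first stages, for which (3) no longer holds, and the exact rate of each design with $T<T^*+2$ remain open.

## References

Arellano, M. and S. Bonhomme (2012). Identifying distributional characteristics in random coefficients panel data models. *Review of Economic Studies* 79.

Binyamini, G. and D. Novikov (2019). Complex cellular structures. *Annals of Mathematics* 190.

Borusyak, K. and P. Hull (2023). Nonrandom exposure to exogenous shocks. *Econometrica* 91.

Botosaru, I. and J. L. Powell (2026). Moments of random coefficients in short panels. arXiv:2608.31085.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* 60.

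Chen, Y., H. Jin and Y. Ren (2026). Local polynomial estimation in irregular correlated random coefficient panel data models. arXiv:2610.32846.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.

Graham, B. S. and J. L. Powell (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica* 80.

Gromov, M. (1987). Entropy, homology and semialgebraic geometry. *Astérisque* 145–146.

Katz, N. H. and K. M. Rogers (2018). On the polynomial Wolff axioms. *Geometric and Functional Analysis* 28.

Laage, L. (2022). A correlated random coefficient panel model with time-varying endogeneity. arXiv:2003.09367, version of June 12, 2022.

Lovász, L. (1977). Flats in matroids and geometric graphs. In *Combinatorial Surveys*.

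Masten, M. A. and A. Torgovitsky (2016). Identification of instrumental variable correlated random coefficients models. *Review of Economics and Statistics* 98.

Newey, W. K. and S. Stouli (2021). Control variables, discrete instruments, and identification of structural functions. *Journal of Econometrics* 222.

Raz, O. E. and A. Wigderson (2019). Subspace arrangements, graph rigidity and derandomization through submodular optimization. arXiv:1901.09423.

Sasaki, Y. and T. Ura (2021). Slow movers in panel data. arXiv:2110.12041.

# Appendix

## A Proofs of the Results in Sections 3 and 4.1

"Generic" means outside a proper algebraic subset. Define $\pi_v(x,\gamma)=x+v\gamma$ on $\mathbb R^m\times\mathbb R^p$. Then $\pi_vG(a)=\operatorname{Span}X(a,v)$. The map $\pi_v$ is injective on $G(a)$ when $X(a,v)$ has full column rank, which holds for generic $v$.

The function $r$ is monotone, and its value on any set is attained on a finite subset. It is unchanged by taking closures, because $G(a)$ is continuous in $a$. If $S$ and $S'$ intersect, then $G(S\cap S')\supset G(S)+G(S')$, and so
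$$r(S\cup S')+r(S\cap S')\le r(S)+r(S'). \tag{A.1}$$

**Lemma A.1.** *Let $\kappa\ge1$ be an integer, and let $k$ be the minimum of $\sum_j[\kappa+r(S_j)]$ over finite partitions of $\mathcal S$. There are $a_1,\dots,a_k\in\mathcal S$, not necessarily distinct, such that*
$$|I|\le\kappa+r_I\quad\text{for all nonempty }I\subset\{1,\dots,k\},\qquad r_I:=r(\{a_l:l\in I\}).$$

*Proof.* Take a longest list with this property. Its length is at most $\kappa+d$. Let $y(S)$ count its entries in $S$, so that $y(S)\le\kappa+r(S)$ for all nonempty $S$. Call $S$ *tight* if equality holds.

Every $a\in\mathcal S$ lies in a tight set, since otherwise $a$ could be appended to the list. By (A.1), the union of two intersecting tight sets is tight. Since $y$ and $r$ are attained on finite subsets, the union of all tight sets containing $a$ is tight.

These maximal tight sets are disjoint and each contains an entry, so they form a finite partition. Summing $y$ over them shows that the list has at least $k$ entries. ∎

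**Proof of Result 3.1.** For any partition, $\ker\mathcal M(v)\supset\bigcap_j\pi_vG(S_j)$. For generic $v$, the space $\pi_vG(S_j)$ has codimension $q+r(S_j)$. This gives "$\le$" in (4).

For the converse, take the list of Lemma A.1 with $\kappa=q$, and let
$$N_I(v)=\sum_{l\in I}\big(\operatorname{Span}X(a_l,v)\big)^\perp.$$
We show by induction on $|I|$ that $\dim N_I(v)\ge|I|$ for generic $v$. Fix $v_0$ at which all $X(a_l,v_0)$ have full rank and all the dimensions $\dim N_I$ are maximal. Such points are generic.

If $N_I(v_0)^\perp=\pi_{v_0}G(\{a_l:l\in I\})$, then $\dim N_I(v_0)=q+r_I\ge|I|$. This covers $|I|=1$.

Otherwise, choose a smooth $e(v)\in N_I(v)^\perp$ near $v_0$ with $e(v_0)$ outside that image. Write $e(v)=X(a_l,v)\beta_l(v)$ for $l\in I$. The vectors $J\beta_l(v_0)$ are not all equal: a common value $\gamma$ would put $(e-v_0\gamma,\gamma)$ in every $G(a_l)$. Choose a coordinate in which they differ, and call its values $b_l$.

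By (3), $N_{\{l\}}(v_0)$ lies in the eigenspace of $D'$ with eigenvalue $b_l$. Hence $N_I(v_0)$ is the direct sum of the spaces $N_{I'}(v_0)$ over the level sets $I'$ of $l\mapsto b_l$. These are proper subsets of $I$, so the induction hypothesis applies.

Finally, for generic $v$, the map $M(\cdot,v)$ is continuous at each support point $a_l$. So $\mathcal M(v)e=0$ implies $M(a_l,v)e=0$ for all $l$, and $\operatorname{rank}\mathcal M(v)\ge k$. ∎

**Proof of Corollary 3.1.** (a) A connected set satisfies the splitting condition with $a=\tilde a$. Given a partition with $c\ge2$, the condition provides $j\ne1$ and points $a\in\bar S_1$, $\tilde a\in\bar S_j$ with $r(\{a,\tilde a\})\le\operatorname{rank}(a-\tilde a)\le1$. Applying (A.1) twice gives $r(S_1\cup S_j)\le r(S_1)+r(S_j)+1$. After $c-1$ such merges, $d\le\sum_jr(S_j)+c-1$.

(b) A block with two or more points already contributes $m$ to (4). Only the partition into singletons remains to be checked. ∎

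**Proof of Result 4.1.** Suppose $T\ge T^*$. As in Laage (2022), $g(V_i)=\mathcal M(V_i)^{-1}\mathbb E(M_i\dot y_i\mid V_i)$. Then $\mathbb E(\mu_i\mid Z_i,V_i)=Q_i[\mathbb E(\dot y_i\mid Z_i,V_i)-g(V_i)]$ is identified, and so is its mean.

Now suppose $T<T^*$, and take a partition with $\sum_j[q+r(S_j)]<m$. We may take it to be Borel, by replacing $S_j$ with $\bar S_j\setminus\bigcup_{l<j}\bar S_l$ and dropping empty sets. Put $p_j=\mathbb P(A_i\in S_j)$ and
$$K(v)=\Big\{(\nu_1,\dots,\nu_c)\in\textstyle\prod_jG(S_j):\ \pi_v\nu_1=\dots=\pi_v\nu_c\Big\}.$$
Its dimension is at least $\sum_j[d-r(S_j)]-(c-1)m\ge1$. For an element of $K(v)$, write $\nu_j=(x_j,\gamma_j)$, $e=\pi_v\nu_1$ and $\bar\gamma=\sum_jp_j\gamma_j$.

Take a bounded measurable selection from $K(v)$. When $A_i\in S_j$, define $\beta_i$ by $(A_i\beta_i,J\beta_i)=\nu_j(V_i)$. Then $\beta_i$ is integrable and $\dot X_i\beta_i=e(V_i)$. Replacing $(\mu_i,\alpha_i,\dot\epsilon_i)$ with
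$$\big(\mu_i-\beta_i,\ \ \alpha_i+x_{i1}'\beta_i,\ \ \dot\epsilon_i+e(V_i)\big)$$
leaves the data unchanged. It preserves Assumption 2.1 if $\mathbb E\,e(V_i)=0$, and it lowers $\mathbb E(J\mu_i)$ by $\mathbb E\,\bar\gamma(V_i)$.

Suppose the APE were identified. Then $\mathbb Ee=0$ would imply $\mathbb E\bar\gamma=0$. By linearity there would be a matrix $\Lambda$ with $\mathbb E\bar\gamma=\Lambda\,\mathbb Ee$ for all selections. Selections can be multiplied by arbitrary bounded functions of $v$, so
$$\bar\gamma=\Lambda e\quad\text{on }K(v) \tag{A.2}$$
for all $v$ in a set of positive Lebesgue measure. On the generic open set $\mathcal O$ where $\dim K(v)$ is minimal, the orthogonal projection onto $K(v)$ is a continuous rational function of $v$. So (A.2) holds throughout $\mathcal O$.

Take a generic $v\in\mathcal O$ and a nonzero element of $K(v)$. Since $\pi_v$ is injective on each $G(S_j)$, we have $e\ne0$. For small $w\in\mathbb R^p$, the vectors $\nu_j/(1+w'\gamma_j)$ form an element of $K(v+ew')$ with the same $e$. By (A.2),
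$$\sum_j\frac{p_j\gamma_j}{1+w'\gamma_j}=\Lambda e.$$
Differentiating at $w=0$ gives $\sum_jp_j\gamma_j\gamma_j'=0$. Thus $\gamma_j=0$ whenever $p_j>0$, and $e$ lies almost surely in the span of the exogenous columns. This is impossible if $p=d$, and it contradicts Assumption 2.1(3) otherwise. ∎

## B Proof of Result 4.2

Fix $\tau\in\{0,2\}$ with $T\ge T^*+\tau$, and put $k=m-\tau$. Constants $C$ may change from line to line and do not depend on $\varepsilon$. It is enough to consider small $\varepsilon$. We first bound a Jacobian, then a volume, and then a probability.

### B.1 A Bound for Matrix Pencils

**Lemma B.1.** *Let $\Pi(b)=E-bU$, where $E$ and $U$ are $m\times m$ with norms at most $C_0$. Take $k+1$ nodes in $[-1,1]$, with repetitions allowed and diameter at least $1/C_0$. For $b\in\mathbb C$, let $D_1(b)\le\dots\le D_{k+1}(b)$ be the distances from $b$ to the nodes, and let $\sigma_1(b)\le\dots\le\sigma_m(b)$ be the singular values of $\Pi(b)$. Suppose that*
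$$\sigma_{j+\tau}(b)\le C_0\big(\varepsilon+D_j(b)\big)\qquad\text{for all }b\in\mathbb C,\ 1\le j\le k. \tag{B.1}$$
*Then $|\det U|\le C\varepsilon$ if $\tau=0$, and $|\det U|\le C\varepsilon^{2+\theta_0}$ if $\tau=2$. Here $\theta_0=4^{-(k+1)^2}$, and $C$ depends only on $C_0$ and $m$.*

*Proof. Step 1: minors of order $k$.* Let $\omega$ be the monic polynomial of degree $k+1$ whose roots are the nodes. Let $P$ be a $k\times k$ minor of $\Pi$, so that $\deg P\le k$. On the contour $\{D_1=\varepsilon\}$,
$$|P|\le\prod_{j\le k}\sigma_{j+\tau}\le C\prod_{j\le k}D_j\le C|\omega|,$$
because $D_{k+1}\ge1/(2C_0)$. The contour has length at most $C\varepsilon$. Outside it, $P/\omega$ is holomorphic and vanishes at infinity. Cauchy's formula gives
$$|P(b)/\omega(b)|\le C\varepsilon/D_1(b)\qquad\text{whenever }D_1(b)\ge2\varepsilon. \tag{B.2}$$
If $\tau=0$, take $P=\det\Pi$ and let $b\to\infty$ to obtain $|\det U|\le C\varepsilon$.

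*Step 2: separating scales.* Let $\tau=2$. There are fewer than $(k+1)^2$ distances between nodes. So for some $\theta\in\{4^{-1},4^{-2},\dots,\theta_0\}$, none of them lies in $(\varepsilon_1,\varepsilon_2]$, where
$$\varepsilon_1=\varepsilon^{1-\theta},\qquad\varepsilon_2=\varepsilon^{1-4\theta}.$$
For small $\varepsilon$ we have $\varepsilon_2\ge6\varepsilon_1$, so being within $\varepsilon_1$ is an equivalence relation on the nodes.

Move each node to a representative of its class, and redefine $\omega$ and $D_j$ accordingly. Now (B.1) holds with $\varepsilon_1$ in place of $\varepsilon$ and a larger constant. Distinct nodes are more than $\varepsilon_2$ apart, and two of them, $\xi_1$ and $\xi_2$, are at least $1/C$ apart.

*Step 3: residues.* The polynomial $\Omega(b)=\omega(b)(b-\xi_1)(b-\xi_2)$ has degree $m+1$. The residues of $\det\Pi/\Omega$ therefore sum to $(-1)^m\det U$.

Let $\xi$ be a node of multiplicity $y$; note that $y\le k$. By (B.1), $\Pi(\xi)$ has $y+2$ singular values at most $C\varepsilon_1$. So $\Pi=\Pi_0+B$, where $B$ is constant, $\|B\|\le C\varepsilon_1$, and $\Pi_0(\xi)$ has corank at least $y+2$.

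Put $\Theta(t,b)=\det(\Pi_0(b)+tB)$. Both $\Theta(0,\cdot)$ and $\partial_t\Theta(0,\cdot)$ vanish at $\xi$ to order at least $y+1$, while $\Omega$ vanishes there to order at most $y+1$. In computing the residue at $\xi$, we may thus replace $\det\Pi$ with the Taylor remainder $\int_0^1(1-t)\,\partial_t^2\Theta(t,b)\,dt$.

The derivative $\partial_t^2\Theta$ is a combination of minors of order $m-2=k$ of $\Pi_0+tB$, with coefficients $O(\varepsilon_1^2)$. This pencil also satisfies (B.1) with $\varepsilon_1$, so (B.2) applies to it. On the circle $|b-\xi|=\varepsilon_2/3$,
$$|\partial_t^2\Theta|\le C\varepsilon_1^3|\omega|/\varepsilon_2,\qquad|\Omega|\ge\varepsilon_2|\omega|/C.$$
The circle has length $O(\varepsilon_2)$, so the residue has modulus at most $C\varepsilon_1^3/\varepsilon_2=C\varepsilon^{2+\theta}$. ∎

### B.2 A Volume Bound

We use two facts about semialgebraic sets. Complexity refers to the number of variables and the sum of the degrees of the defining polynomials.

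- *Semialgebraic choice* (van den Dries, 1998, Chapter 6). A coordinate projection of a semialgebraic set has a semialgebraic section, whose complexity is bounded in terms of that of the set.
- *The Yomdin–Gromov lemma* (Gromov, 1987; see Binyamini and Novikov, 2019, Section 1.1.1). A semialgebraic subset of a unit cube, of dimension $j$, is the union of the images of $C^1$ maps from $(0,1)^j$ whose partial derivatives are bounded by one. The number of maps is bounded in terms of the complexity alone.

Fix a large $R$. Call $a$ *admissible* if $\|a\|\le R$ and its exogenous block, if any, has smallest singular value at least $1/R$. For admissible $a$, the norms $|(a\beta,J\beta)|$ and $|\beta|$ are uniformly comparable.

Apply Lemma A.1 with $\kappa=q-\tau\ge q^*$. The minimum there equals $\kappa+d=k$. We obtain $a_1^0,\dots,a_k^0\in\mathcal S$ whose ranks satisfy $d-r_I\le k-|I|$.

There are neighborhoods $\mathcal N_l$ of $a_l^0$ with the following property. For all $a_l\in\mathcal N_l$ and all nonempty $I\subset\{1,\dots,k\}$, some subspace $\Gamma_I\subset\mathbb R^{m+p}$ satisfies
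$$\dim\Gamma_I\le k-|I|,\qquad\operatorname{dist}(\nu,\Gamma_I)\le C\max_{l\in I}\operatorname{dist}\big(\nu,G(a_l)\big)\ \text{ for all }\nu. \tag{B.3}$$
Indeed, sum the orthogonal projections onto $G(a_l)^\perp$ over $l\in I$, and let $\Gamma_I$ be spanned by the eigenvectors of the $d-r_I$ smallest eigenvalues. The other eigenvalues are positive at $(a_l^0)$, hence bounded below nearby. In particular $\Gamma_{\{1,\dots,k\}}=\{0\}$.

Write $\Psi_0(\varepsilon)=\varepsilon\log^C(1/\varepsilon)$ and $\Psi_2(\varepsilon)=\varepsilon^{2+\eta}$, with $\eta=\theta_0/2$.

**Lemma B.2.** *Let $a_0$ be admissible and $a_l\in\mathcal N_l$ for $1\le l\le k$. Let $\mathcal B(\varepsilon)$ be the set of $v$ with $\|v\|\le R$ for which there are $e,\beta_0,\dots,\beta_k$ with*
$$\max_l|\beta_l|=1,\qquad|X(a_l,v)\beta_l-e|\le\varepsilon\quad(0\le l\le k).$$
*Then $\operatorname{Leb}\mathcal B(\varepsilon)\le C\Psi_\tau(\varepsilon)$, uniformly in $a_0,\dots,a_k$.*

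*Proof. Step 1: reduction to one direction.* Fix a set of $(p-1)(k+1)^2+1$ unit vectors in $\mathbb R^p$, any $p$ of which are linearly independent. For each $x$, at most $p-1$ of them satisfy $|w'x|<|x|/C$. So for $v\in\mathcal B(\varepsilon)$, some $w$ in this set satisfies
$$|J\beta_l-J\beta_j|\le C|b_l-b_j|\ \text{ for all }l,j,\qquad b_l:=w'J\beta_l.$$
It is enough to treat one $w$ at a time.

The vectors $\nu_l=(a_l\beta_l,J\beta_l)\in G(a_l)$ equal $(e-vJ\beta_l,J\beta_l)+O(\varepsilon)$. Hence
$$|\nu_l-\nu_j|\le C(\varepsilon+|b_l-b_j|). \tag{B.4}$$
By (B.3) with $I=\{1,\dots,k\}$,
$$|\nu_j|\le C\Big(\varepsilon+\max_{1\le l\le k}|b_j-b_l|\Big),\qquad0\le j\le k. \tag{B.5}$$
It follows that $1/C\le\max_j|b_j|\le1$.

Let $*$ be a new label duplicating an index at which $|b_j|$ is largest. Divide $e$ and all $\beta_j$ by $b_*$, which changes only constants. Now $b_*=1$. The $k+1$ *nodes* $b_1,\dots,b_k,b_*$ lie in $[-1,1]$, and by (B.5) for $j=*$ their diameter is at least $1/C$.

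*Step 2: a family of lines.* Write $v=uw'+v_\perp$ with $u\in\mathbb R^m$ and $v_\perp w=0$. By Fubini's theorem, it suffices to fix $v_\perp$ and bound the measure of the possible $u$. Define
$$L(x,\gamma)=(x+v_\perp\gamma,\ w'\gamma),\qquad\ell(b)=(e-bu,\ b)\in\mathbb R^{m+1}.$$
Then $L\nu_l=\ell(b_l)+O(\varepsilon)$.

Let $I$ be a nonempty proper subset of $\{1,\dots,k,*\}$. Set $\Gamma_I=\Gamma_{I\setminus\{*\}}$, except that $\Gamma_{\{*\}}=G(a_*)$. Since $d\le k$, in all cases
$$\dim\Gamma_I\le k-|I\setminus\{*\}|.$$
Fix $l(I)\in I$, taking $l(I)=*$ if $*\in I$. Let $P_I$ be the orthogonal projection onto $(L\Gamma_I)^\perp$. Let $\rho_I$ be the integer power of two with
$$\rho_I\le\varepsilon+\operatorname{diam}\{b_l:l\in I\}<2\rho_I. \tag{B.6}$$
By (B.3) and (B.4), the vector
$$\zeta_I=P_I\,\ell(b_{l(I)})/\rho_I \tag{B.7}$$
is bounded by $C$. There are at most $\log^C(1/\varepsilon)$ possible collections $(\rho_I)$. Fix one of them.

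*Step 3: parametrization.* Consider all tuples $(u,e,b_1,\dots,b_k,(\zeta_I))$ that are bounded by $C$, satisfy (B.6) and (B.7), and have nodes in $[-1,1]$ with diameter at least $1/C$. They form a semialgebraic set of bounded complexity.

Choose a section of its projection onto $u$. If the section has dimension less than $m$, the projection is a null set. Otherwise the section is covered by a bounded number of $C^1$ charts on $(0,1)^m$ with bounded derivatives. In a chart, let $U=\partial u$, $E=\partial e$ and $\Pi(b)=E-bU$. The measure of the projection is at most the sum of $\int|\det U|$ over the charts. By Lemma B.1, it remains to verify (B.1) at each point of each chart.

We claim that $\Pi(b_{l(I)})$ has at least $|I|+\tau$ singular values at most $C\rho_I$. Write $l=l(I)$. Since $\partial\zeta_I$ is bounded, the matrix
$$\partial[\ell(b_l)]=\begin{pmatrix}\Pi(b_l)\\0\end{pmatrix}+\begin{pmatrix}-u\\1\end{pmatrix}\partial b_l$$
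is within $C\rho_I$ of a matrix with columns in $L\Gamma_I$.

If $*\notin I$, multiply on the left by $(I_m\ \ u)$. This shows that $\Pi(b_l)$ is within $C\rho_I$ of a matrix of rank at most $k-|I|$, as claimed.

If $*\in I$, then $b_l=1$ and $\partial b_l=0$. Append the column $\ell(1)$, which is also within $C\rho_I$ of $L\Gamma_I$. The matrix
$$\begin{pmatrix}\Pi(1)&e-u\\0&1\end{pmatrix}$$
is then within $C\rho_I$ of a matrix of rank at most $k-|I|+1$. After a bounded row operation, $\operatorname{diag}(\Pi(1),1)$ has $|I|+\tau$ singular values at most $C\rho_I$. If $C\rho_I<1$, they all belong to $\Pi(1)$. Otherwise the claim holds because $\Pi(1)$ is bounded and $|I|+\tau\le m$.

Finally, given $b\in\mathbb C$ and $j\le k$, let $I$ index the $j$ nodes nearest to $b$. Then $\rho_I\le\varepsilon+2D_j(b)$ and $\|\Pi(b)-\Pi(b_{l(I)})\|\le CD_j(b)$. This gives (B.1). When $\tau=2$, the logarithmic factor from Step 2 is absorbed because $\eta<\theta_0$. ∎

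### B.3 From Volumes to Probabilities

**Lemma B.3.** *Fix $c_1>0$. Uniformly over admissible $a$ and over distributions $F$ with $F(\mathcal N_l)\ge c_1$ for all $l$,*
$$\operatorname{Leb}\{v:\|v\|\le R,\ \lambda_F(a,v)\le\varepsilon^2\}\le C\Psi_\tau(\varepsilon).$$

*Proof.* For $v$ in this set there is a unit vector $\beta_0$ such that $e=X(a,v)\beta_0$ satisfies $\int|M(\cdot,v)e|^2dF\le\varepsilon^2$.

Put $a_0=a$, and draw $a_l$ from $F(\cdot\mid\mathcal N_l)$, independently over $l$. By Markov's inequality, with probability at least $1/2$ we have $|M(a_l,v)e|\le C\varepsilon$ for every $l$. On that event, set $\beta_l=Q(a_l,v)e$ and divide $e$ and all the $\beta_l$ by $\max_l|\beta_l|\ge1$. This shows that $v\in\mathcal B(C\varepsilon)$.

By Fubini's theorem, the measure in question is at most $2\,\mathbb E\operatorname{Leb}\mathcal B(C\varepsilon)$. Lemma B.2 concludes. ∎

The law $F_0$ of $A_i$ gives positive mass to each $\mathcal N_l$. Since $V_i$ is independent of $A_i$ and has a bounded density, Result 4.2 follows. ∎

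## C Proofs of Corollary 4.1 and Result 5.1

Fix $v$ and suppose that $\int\delta^2/\lambda_F\,dF<\infty$. We claim that
$$H_F[\delta]X=\delta I,\qquad\int H_F[\delta]\,dF=0,\qquad\int\|H_F[\delta]\|^2dF\le C\int\frac{\delta^2}{\lambda_F}\,dF. \tag{C.1}$$
The first identity is immediate. Since $0\le\mathcal M_F\le I$, we have $\|Q\|^2\le1/\lambda_F$ in operator norm, and
$$\lambda_F^{1/2}|Qe|\le|\mathcal M_F^{1/2}XQe|\le|\mathcal M_F^{1/2}e|+|Me|.$$
Put $\bar Q=\int\delta Q\,dF$. By the Cauchy–Schwarz inequality,
$$|\bar Qe|^2\le4\,e'\mathcal M_Fe\int\frac{\delta^2}{\lambda_F}\,dF.$$
Thus $\bar Q$ vanishes on $\ker\mathcal M_F$, which gives the second identity. The same inequality bounds $\int\|\bar Q\mathcal M_F^+M\|^2dF\le\operatorname{tr}(\bar Q\mathcal M_F^+\bar Q')$, which gives the third.

**Proof of Corollary 4.1.** Result 4.2 gives $\mathbb E(1/\lambda_i)<\infty$. Apply (C.1) with $F=F_0$ and $\delta=\mathbf 1\{\lambda_{F_0}>0\}$. Then $\mathbb E\|\tilde Q_i\|^2<\infty$, $\tilde Q_i\dot X_i=I$ and $\mathbb E(\tilde Q_i\dot\epsilon_i)=\mathbb E[\mathbb E(\tilde Q_i\mid V_i)g(V_i)]=0$. ∎

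**Proof of Result 5.1(a) and (b).** Condition on $\hat A(\cdot)$ and $Z_1,\dots,Z_n$. With probability tending to one, $\hat F$ satisfies the hypothesis of Lemma B.3 for a fixed $c_1$. We work on this event.

Write $\hat A_i-A_i=W_iJ$. The matrices $\hat V_i=V_i-W_i$ are conditionally independent, with bounded densities supported in a fixed ball $\mathcal V$. Put $h=n^{-1/3}$ and $H_i(v)=H_{\hat F}[\hat\delta](\hat A_i,v)$. By (C.1),
$$\hat\mu=\frac1n\sum_i\mu_i-\frac1n\sum_i\big[1-\hat\delta(\hat A_i,\hat V_i)\big]\mu_i+\frac1n\sum_iH_i(\hat V_i)\dot\epsilon_i. \tag{C.2}$$
By Lemma B.3, the second term is $O_{\mathbb P}(\Psi_\tau(h))$. By (C.1) and integration of the tail bound in Lemma B.3,
$$\Lambda_n:=\frac1n\sum_i\int_{\mathcal V}\|H_i\|^2dv\le\begin{cases}Ch^{-1}\log^C(1/h)&\text{if }\tau=0,\\ C&\text{if }\tau=2.\end{cases}$$

The third term of (C.2) has conditional variance at most $C\Lambda_n/n$. Since $\sum_iH_i(v)=0$, its conditional mean is
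$$\frac1n\sum_i\int H_i(v)\,[\psi(v+W_i)-\psi(v)]\,dv=O_{\mathbb P}(\Lambda_n^{1/2}\Delta_n). \tag{C.3}$$
Collecting terms gives both rates. ∎

**Proof of Result 5.1(c).** We first show that
$$\frac1n\sum_i\int_{\mathcal V}\|H_i(v)-\tilde Q(A_i,v)\|^2dv\to_{\mathbb P}0. \tag{C.4}$$
For $\rho>0$, let $H_F^\rho=H_F[\min(1,\lambda_F/\rho)]$. The map $\delta\mapsto H_F[\delta]$ is linear. So by (C.1) and Lemma B.3, replacing $H_i$ with $H^\rho_{\hat F}(\hat A_i,\cdot)$, and $\tilde Q$ with $H^\rho_{F_0}$, costs $O_{\mathbb P}(\rho^{\eta/2})$ in the squared norm of (C.4) once $h^2\le\rho$.

Fix $\rho$. For almost every $v$, the matrix $\mathcal M(v)$ is invertible and $X(A_i,v)$ has full rank almost surely. Both $M$ and $\min(1,\lambda_F/\rho)Q$ are bounded. The law of large numbers and continuity then give
$$\frac1n\sum_i\|H^\rho_{\hat F}(\hat A_i,v)-H^\rho_{F_0}(A_i,v)\|^2\to_{\mathbb P}0.$$
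This average is at most $C/\rho+2n^{-1}\sum_i\|H^\rho_{F_0}(A_i,v)\|^2$, which is uniformly integrable jointly in the sample and $v\in\mathcal V$. We may therefore integrate over $v$. Letting $\rho\to0$ proves (C.4).

Translations are continuous in $L^2$ and $\max_i\|W_i\|\to_{\mathbb P}0$. So (C.4), applied on a slightly larger ball, also holds with $H_i(v-W_i)$ in place of $H_i(v)$. Comparing conditional variances, the centered third term of (C.2) equals
$$\frac1n\sum_i\big[\tilde Q_i\dot\epsilon_i-\mathbb E(\tilde Q_i\dot\epsilon_i\mid Z_i)\big]+o_{\mathbb P}(n^{-1/2}).$$
By (C.4) and uniform continuity of $\partial\psi$, the mean (C.3) equals $\Xi(\hat\theta-\theta)+o_{\mathbb P}(n^{-1/2})$. The second term of (C.2) is $o_{\mathbb P}(n^{-1/2})$. The central limit theorem and the independence of $\hat\theta$ from the sample conclude the proof. ∎

## D Proof of Result 6.1

Near $v_0$, define
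$$\gamma(v)=(v'v)^{-1}v'f,\qquad\zeta(v)=f-v\gamma(v),\qquad\beta(z,v)=\frac{\gamma(v)}{1+z'\gamma(v)}.$$
Then
$$(fz'+v)\,\beta(z,v)=f-\frac{\zeta(v)}{1+z'\gamma(v)}. \tag{D.1}$$
The derivative of $\zeta$ at $v_0$ in direction $B$ is $-(I-v_0v_0^+)B\gamma_0$. It has rank $q$, because $\gamma_0\ne0$. Expressing $\zeta$ in a smooth orthonormal frame of $(\operatorname{Span}v)^\perp$ shows that $\mathcal D=\{\zeta=0\}$ is locally a manifold of codimension $q$, and that $|\zeta|$ is comparable to the distance to $\mathcal D$.

Let $b(v)=\gamma_0'\,\mathbb E\beta(Z_i,v)$. This function is not constant on $\mathcal D$. Indeed $v_0/t\in\mathcal D$, and the derivative of $b(v_0/t)$ at $t=1$ is $|\gamma_0|^2\,\mathbb E(1+Z_i'\gamma_0)^{-2}>0$.

Take a smooth cutoff $0\le\chi\le1$ with small support, equal to one near $v_0$. Put
$$\omega_h=\frac{\chi}{h^2+|\zeta|^2},\qquad I_h=\mathbb E\,\omega_h(V_i),\qquad\bar b=\frac{\mathbb E(\omega_hb)}{I_h},\qquad\phi=\theta\,\omega_h\,(b-\bar b).$$
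As $h\to0$, we have $I_h\asymp1/h$ if $q=1$ and $I_h\asymp\log(1/h)$ if $q=2$.

Compare the model $\mu_i=0$, $g=0$ with the model
$$\mu_i=-\phi(V_i)\beta(Z_i,V_i),\qquad g=\phi f.$$
The second model satisfies $\mathbb E\,g(V_i)=0$ by the choice of $\bar b$. By (D.1), the conditional means of $\dot y_i$ differ by at most $C|\phi||\zeta|$. So the Kullback–Leibler divergence between the two samples is at most $Cn\theta^2I_h$. Taking $\alpha_i$ such that $y_{i1}=0$ in both models makes the levels uninformative.

The two values of $\gamma_0'\mathbb E(\mu_i)$ differ by
$$\theta\,\mathbb E[\omega_h(b-\bar b)^2]\ge\theta I_h/C.$$
To see the inequality, take two points of $\mathcal D$ at which $\chi=1$ and $b$ takes different values. Small fixed neighborhoods of these points each carry a share of $I_h$ that is bounded below, and $|b-\bar b|$ is bounded below on at least one of them.

Choose $\theta=c_2(nI_h)^{-1/2}$, with $h=n^{-1/(2\varrho+3)}$ if $q=1$ and $h=n^{-1/(2\varrho+4)}$ if $q=2$. The derivatives of $\phi$ up to order $\varrho$ are $O(\theta h^{-2-\varrho})=O(c_2)$. For small $c_2$, both models therefore belong to $\mathcal P_\varrho$, and by Pinsker's inequality their total variation distance is at most $1/2$. Their APEs are separated by a multiple of $\sqrt{I_h/n}\asymp s_n$. Le Cam's two-point inequality gives the result. ∎
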